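# Characterizing the Performance Metrics Optimized by Threshold and Weighted Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to optimize a function of the confusion matrix is to estimate the conditional class probability and tune a threshold. Koyejo et al. justified this for ratios of linear functions. They asked for the entire family of metrics for which thresholding is optimal, and for a multiclass extension. For two classes we identify this family with no assumption on the metric or the distribution. Deterministic thresholds are always optimal if and only if a simple symmetrization of the metric is quasi-convex. For bounded metrics, the worst-case loss from thresholding is exactly twice the uniform distance from this symmetrization to the quasi-convex functions. With $k\ge3$ classes, quasi-convexity is no longer necessary. For continuous, strictly monotone metrics, we prove that cost-sensitive rules reach the Bayes utility on every distribution if and only if randomization never helps on $k+1$ points. For smooth metrics this is equivalent to a rank-one second-derivative inequality on the decision boundaries. In both settings, for continuous metrics, either the usual tuning algorithms are universally consistent or no algorithm that returns deterministic classifiers is.

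## 1 Introduction

Classifiers are frequently judged by nonlinear functions of the confusion matrix, such as the F-measure, the G-mean or the Matthews correlation coefficient (MCC). Koyejo, Natarajan, Ravikumar and Dhillon [1, Theorem 2] showed that when the metric is a ratio of linear functions, the Bayes classifier thresholds $\mathbb P(Y=1\mid x)$. This reduces learning to probability estimation and a one-dimensional search. The reduction fails for some metrics, and the same authors left open the problems of determining exactly when it holds and of treating more than two classes [1, Section 5].

We solve the first problem for arbitrary metrics. Theorem 1 determines when a deterministic threshold is always optimal, and Theorem 3 determines when every optimal classifier must have the threshold form. Theorem 5 gives the multiclass characterization for continuous, strictly monotone metrics. It shows that if deterministic classifiers of arbitrary shape always suffice, then so do classifiers that are linear in the class probabilities. Theorem 7 turns these results into necessary and sufficient conditions for consistency.

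**Related Work.** Narasimhan et al. [2] proved threshold optimality for monotone metrics, and Yan et al. [3] proved it under a directional derivative ("Karmic") condition. Both assume that the class probability is continuously distributed, and [2] gives a three-point counterexample without this assumption. Singh and Khim [4] removed the assumption for monotone metrics by allowing randomization at the threshold, and showed that randomization can be needed. Holzmann and Klar [5] study the optimal threshold for smooth monotone metrics, and Della Vecchia [6] gives finite-sample bounds for the family of [1]. In the multiclass case, Narasimhan et al. [7, 8] treat ratio-of-linear and concave metrics, the latter with randomized classifiers.

All of these conditions on the metric are sufficient conditions. Wang et al. [9] give a necessary and sufficient condition for a *given* distribution, namely that the optimal confusion matrix lies on the boundary of the feasible set. They use a density assumption to obtain a deterministic rule. Our conditions involve only the metric and cover all distributions.

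That quasi-convex objectives are maximized at extreme points, and hence by likelihood-ratio rules or consecutive partitions, is classical [10, 11, 12]. The sufficiency half of Theorem 1 uses this argument. Hwang and Rothblum [11] showed that quasi-convexity along edge directions is enough, and Hager and Hungerford [13] give second-order conditions along the edges of a fixed polyhedron. Our contributions are the converses, the exact worst-case loss, and the multiclass characterization, which includes metrics that are not quasi-convex even along edge directions.

## 2 Generalized Performance Metrics

Let $Y\in\{0,1\}$ and fix $\pi\in(0,1)$. A *distribution* is any law $\mathbb P$ of $(X,Y)$, on any measurable instance space, with $\mathbb P(Y=1)=\pi$. Write $\eta=\mathbb P(Y=1\mid X)$. A classifier is a measurable map $\theta$ into $[0,1]$, giving the probability of predicting 1. Its confusion matrix is determined by
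$$z(\theta)=(\mathrm{TP},\mathrm{FP})=\mathbb E\big[\theta(X)\,(\eta,1-\eta)\big]\in R:=[0,\pi]\times[0,1-\pi].$$
Put $\gamma=\mathrm{TP}+\mathrm{FP}$ and $\omega=(\pi,1-\pi)$. The constant classifiers give $0$ and $\omega$, and $z(1-\theta)=\omega-z(\theta)$.

A metric is $\mathcal L(\theta)=\psi(z(\theta))$ for an arbitrary function $\psi:R\to\mathbb R$, which may depend on $\pi$. The Bayes utility is $\mathcal L^*=\sup_\theta\mathcal L(\theta)$, and a Bayes classifier is one that attains it.

The *upper threshold classifiers* are $1\{\eta>\delta\}$ and $1\{\eta\ge\delta\}$ for $\delta\in\mathbb R$. Since both orientations occur in [1, Theorem 2], a *threshold classifier* is one of these or its complement. Let $\mathcal L^{\rm thr}$ be the supremum of $\mathcal L$ over threshold classifiers.

### Optimal Classifier: Two Classes

A function is quasi-convex if all its sublevel sets are convex. Define
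$$\psi^\sharp(z)=\max\{\psi(z),\ \psi(\omega-z),\ \psi(0),\ \psi(\omega)\},$$
the best utility obtainable by relabeling the outputs of a classifier.

**Theorem 1.** *(Main Result 1) For any $\psi:R\to\mathbb R$, the following are equivalent.*

1. *For every distribution and every classifier $\theta$, some threshold classifier $\theta'$ has $\mathcal L(\theta')\ge\mathcal L(\theta)$.*
2. *Every distribution on at most three instances has a deterministic Bayes classifier.*
3. *$\psi^\sharp$ is quasi-convex.*

*Upper threshold classifiers suffice in statement 1 if and only if, in addition,*
$$\psi(\omega-z)\le\max\{\psi(z),\psi(0),\psi(\omega)\}\quad\text{whenever } \mathrm{TP}>\pi\gamma. \tag{1}$$
*For every bounded $\psi$,*
$$\sup_{\mathbb P}\,(\mathcal L^*-\mathcal L^{\rm thr})=2\inf_{\varphi\ \text{quasi-convex}}\|\psi^\sharp-\varphi\|_\infty, \tag{2}$$
*and distributions on at most three instances give the same supremum.*

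All proofs are in Appendix B.

**Remark 2.** If $\psi$ is quasi-convex, so is $\psi^\sharp$. This covers the metrics $(c_0+c_1\mathrm{TP}+c_2\gamma)/(d_0+d_1\mathrm{TP}+d_2\gamma)$ of [1] with positive denominator, whose sublevel sets are cut out by half-planes. A Bayes classifier then maximizes the numerator minus $\mathcal L^*$ times the denominator. When $c_1\ne d_1\mathcal L^*$, this gives the threshold $(d_2\mathcal L^*-c_2)/(c_1-d_1\mathcal L^*)$ found there.

One may instead ask that *every* Bayes classifier be a threshold, ignoring instances that lie exactly at the threshold. Let
$$S(z)=\{\alpha z+\beta(\omega-z):\alpha,\beta\in[0,1]\}.$$
Call an interior point $z$ of $R$ a *dominant peak* if $\psi\le\psi(z)$ on $S(z')$ for all $z'$ in some neighborhood of $z$.

**Theorem 3.** *For any $\psi:R\to\mathbb R$, the following are equivalent.*

1. *$\psi$ has no dominant peak.*
2. *For every distribution and every Bayes classifier $\theta^*$, there is a threshold classifier, with threshold $\delta$, that equals $\theta^*$ almost surely on $\{\eta\ne\delta\}$.*
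3. *Whenever the law of $\eta$ has no atoms, every Bayes classifier is almost surely equal to a threshold classifier.*

A dominant peak is a local maximum. Statement 1 therefore holds whenever $\psi$ has a nonvanishing gradient in the interior of $R$, as under the derivative conditions of [3, 5].

### Optimal Classifier: Several Classes

Now let $Y\in\{1,\dots,k\}$ with $k\ge2$. Here $\pi$ is a fixed positive vector of class probabilities, and $\eta(x)$ and $\theta(x)$ are probability vectors. The confusion matrix is
$$C(\theta)=\mathbb E[\eta\,\theta^\top]\in\Omega:=\{A\in\mathbb R_{\ge0}^{k\times k}:A\mathbf 1=\pi\},$$
and $\mathcal L(\theta)=\psi(C(\theta))$. For $W\in\mathbb R^{k\times k}$, the *weighted classifier* $\theta_W$ predicts the smallest label $l$ that maximizes $\eta^\top We_l$. Let $\mathcal L^{\rm wt}=\sup_W\mathcal L(\theta_W)$. We assume that correcting errors helps.

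**Assumption 4.** *$\psi$ is continuous on $\Omega$. Moreover, $\psi(A')>\psi(A)$ whenever $A,A'\in\Omega$ are distinct, $A'$ has a positive diagonal, and $A'_{ym}\le A_{ym}$ for all $y\ne m$.*

A *relabeling* is a $k\times k$ zero-one matrix $D$ with a single 1 in each row. Call $A\in\Omega$ *stable* if its entries are positive and $\psi(AD)<\psi(A)$ for every relabeling $D\ne I$. Under Assumption 4, stability is an open condition, and it holds for all positive matrices near $\Pi=\mathrm{diag}(\pi)$.

**Theorem 5.** *(Main Result 2) Under Assumption 4, the following are equivalent.*

1. *$\mathcal L^{\rm wt}=\mathcal L^*$ for every distribution.*
2. *Every distribution on at most $k+1$ instances has a deterministic Bayes classifier.*
3. *For every stable $A$, every positive vector $p$, all $i\ne j$, and all sufficiently small $\rho>0$,*
$$\psi(A)\le\max_l\ \psi\Big(A+\rho\,p\big(e_l-\tfrac{e_i+e_j}{2}\big)^\top\Big). \tag{3}$$

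*If $\psi$ is twice continuously differentiable on the positive matrices in $\Omega$, these are also equivalent to:*

4. *For every stable $A$ and every positive $p$ such that $l\mapsto p^\top\nabla\psi(A)e_l$ has exactly two maximizers $i,j$,*
$$\frac{d^2}{d\rho^2}\,\psi\big(A+\rho\,p(e_i-e_j)^\top\big)\Big|_{\rho=0}\ \ge\ 0. \tag{4}$$

The gradient on $\Omega$ is defined up to adding a constant to each row, which does not affect the maximizers. Condition (4) resembles the Legendre–Hadamard condition of the calculus of variations, but it is imposed only for $p$ on a decision boundary of $\theta_{\nabla\psi(A)}$.

The difficulty is to pass from a local inequality to global optimality. A metric can have a flat set of maximizers that contains no weighted classifier, and (3) need not fail at such a maximizer. The next lemma shows that strict concavity must then appear somewhere.

**Lemma 6.** *Suppose Assumption 4 holds and $\mathcal L^{\rm wt}<\mathcal L^*$ for some distribution. Then there are a stable $F$, a positive vector $p$, labels $i\ne j$ and $c>0$ such that, for all sufficiently small $\rho>0$,*
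$$\psi\big(F+\rho\,p(e_l-q)^\top\big)\le\psi(F)-c\rho^2 \tag{5}$$
*for every $q\in\{e_i,e_j,\frac{e_i+e_j}2\}$ and every $l$ with $e_l\ne q$. If $\psi$ is differentiable at $F$, then $G=\nabla\psi(F)$ satisfies $G_{yy}>G_{ym}$ for all $y\ne m$.*

## 3 Algorithms

We analyze grid versions of the two algorithms of [1], written for $k$ classes. Split $n$ iid examples into halves $\mathcal S_1$ and $\mathcal S_2$, and let $\hat C$ be the empirical confusion matrix on $\mathcal S_2$. Let $\mathcal W_n$ consist of the matrices in $[-1,1]^{k\times k}$ whose entries are multiples of $2^{-\lfloor\log_2n\rfloor}$. In this section, $\psi$ is defined on all joint probability matrices and is continuous at each point of $\Omega$.

> **Algorithm 1: Plug-in with weight search**
> 1. Estimate $\hat\eta$ on $\mathcal S_1$.
> 2. For $W\in\mathcal W_n$, let $\hat\theta_W$ be the weighted classifier with $\hat\eta$ in place of $\eta$.
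> 3. Return a candidate $\hat\theta_W$ that maximizes $\psi(\hat C(\hat\theta_W))$.

> **Algorithm 2: Cost-sensitive learning with weight search**
> 1. For $W\in\mathcal W_n$, learn on $\mathcal S_1$ a deterministic classifier $\hat\theta_W$ for the linear utility $\langle W,C(\theta)\rangle$.
> 2. Return a candidate $\hat\theta_W$ that maximizes $\psi(\hat C(\hat\theta_W))$.

### 3.1 Consistency of the algorithms

An algorithm is $\mathcal L$-consistent on $\mathbb P$ if its output satisfies $\mathcal L(\hat\theta)\xrightarrow{p}\mathcal L^*$. Define
$$\mathrm{reg}_W(\theta)=\langle W,\,C(\theta_W)-C(\theta)\rangle\ge0.$$
We say that the *base learner is consistent* if $\mathrm{reg}_W(\hat\theta_W)\xrightarrow{p}0$ for each fixed $W\in\bigcup_n\mathcal W_n$. For Algorithm 1 this follows from $\mathbb E_X\|\hat\eta-\eta\|_1\xrightarrow{p}0$, since the regret is at most twice this error.

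**Theorem 7.** *(Main Result 3) Suppose that $k=2$ or that Assumption 4 holds. If the equivalent statements of Theorem 1 (respectively Theorem 5) hold, both algorithms are $\mathcal L$-consistent on every distribution on which the base learner is consistent. If they fail, there is a distribution on at most $k+1$ instances on which no algorithm that returns deterministic classifiers is $\mathcal L$-consistent.*

No density or margin condition is required, and $\eta$ may have atoms on the optimal decision boundary.

## 4 Examples

We illustrate the criteria by exact calculations.

### 4.1 Binary metrics

**MCC.** Let $\psi=(\mathrm{TP}-\pi\gamma)/\sqrt{\pi(1-\pi)\gamma(1-\gamma)}$, with value 0 at the constant classifiers. This function need not be quasi-convex. For $\pi=\frac12$ it equals $-1/\sqrt3$ at $(0,\frac14)$ and $(\frac14,\frac12)$, and $-\frac12$ at their midpoint. However, $\psi^\sharp=|\psi|$ has sublevel sets
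$$\Big\{|\mathrm{TP}-\pi\gamma|\le c\sqrt{\pi(1-\pi)\gamma(1-\gamma)}\Big\},\qquad c\ge0,$$
which are convex because the right side is concave. Condition (1) also holds. So deterministic upper thresholds are optimal on every distribution.

**G-mean.** Let $\psi=\sqrt{ab}$, where $a$ and $b$ are the true positive and true negative rates. For $a+b\ge1$ we have $\psi^\sharp=\sqrt{ab}$ and $a+b-1\le\sqrt{ab}\le(a+b)/2$. By symmetry, $\psi^\sharp$ is everywhere within $\frac14$ of the convex function $|a+b-1|+\frac14$. By (2), thresholding loses at most $\frac12$. A distribution with constant $\eta$ attains this loss.

### 4.2 Multiclass metrics

**An ordinal metric.** Let $k=3$. For $r=1,2$, let $\alpha_r$ be the probability that the label and the prediction lie on the same side of $r+\frac12$. Then $\psi=\alpha_1\alpha_2$ satisfies Assumption 4. A conditional median maximizes both factors at once, and hence so does the weighted classifier for $\alpha_1+\alpha_2$. The statements of Theorem 5 therefore hold.

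Now take a stable $A$ near $\Pi$ with equal off-diagonal entries, so that $\alpha_1=\alpha_2=\alpha$. Then
$$\psi\big(A+\rho\,e_2(e_1-e_3)^\top\big)=\alpha^2-\rho^2.$$
Thus neither $\psi$ nor $A\mapsto\max_D\psi(AD)$ is quasi-convex, even along a direction that reassigns a single instance. The criterion of Theorem 1 is not necessary for three classes.

**Macro-$F_1$.** Here $\psi=\frac2k\sum_lf_l$, where $f_l=A_{ll}/s_l$ and $s_l=\pi_l+\sum_yA_{yl}$. Assumption 4 holds. For a probability vector $p$, the score of label $l$ in statement 4 is $\frac2k(p_l-f_l)/s_l$.

At a stable $A$ we have $0<f_l<\frac12$. We can therefore choose $p$ and $\sigma>0$ with $p_l=f_l+\sigma s_l$ for $l=1,2$, and $0<p_l<f_l$ for $l\ge3$. Exactly labels 1 and 2 maximize the score, and the derivative in (4) equals
$$-\frac{4\sigma}{k}\Big(\frac1{s_1}+\frac1{s_2}\Big)<0.$$
So for every $k\ge2$ and every positive $\pi$, universal consistency for macro-$F_1$ requires randomized predictions.

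## 5 Conclusions and Future Work

We have determined all binary confusion-matrix metrics for which thresholding is always optimal, together with the worst-case loss for all other bounded metrics. We have also characterized the continuous, strictly monotone multiclass metrics that weighted classifiers optimize. We do not know whether the monotonicity in Assumption 4 can be dropped from the equivalence of statements 1 and 2 of Theorem 5. A multiclass analogue of (2) is also open. Finally, our weight search is exponential in $k^2$, and we make no claim about efficiency when $k$ grows.

## Appendix A

Let $K$ be the set of values $C(\theta)$, or $z(\theta)$ in the binary notation, over all classifiers for a given distribution. We use two facts about compact convex sets in finite dimensions [14, Section 18]. Such a set is the convex hull of its extreme points (Minkowski). Each extreme point is a limit of exposed points, that is, of unique maximizers of linear functionals (Straszewicz).

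The first lemma is standard; compare [10].

**Lemma 8.** *(a) $K$ is compact and convex, and each of its extreme points is a limit of matrices $C(\theta_W)$.*

*(b) In the binary case, if $z(\theta)$ is not in the interior of $K\subset\mathbb R^2$, then $\theta$ agrees almost surely with some threshold classifier off its threshold set $\{\eta=\delta\}$. Every threshold classifier gives a non-interior point.*

*(c) In the binary case, $K$ is the convex hull of the points given by threshold classifiers.*

*Proof.* (a) The classifiers form a weakly compact convex subset of $L^2$, and $C$ is linear and continuous. The classifier $\theta_W$ maximizes $\langle W,C(\theta)\rangle=\mathbb E[\eta^\top W\theta]$, so every exposed point equals some $C(\theta_W)$. Apply Straszewicz's theorem.

(b) A point of $K$ is non-interior exactly when it maximizes
$$a\,\mathrm{TP}+b\,\mathrm{FP}=\mathbb E\big[\theta\,(a\eta+b(1-\eta))\big]$$
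for some $(a,b)\ne0$. The maximizers are the classifiers that almost surely equal 1 where $a\eta+b(1-\eta)>0$ and 0 where it is negative. This gives the first claim, with a constant classifier if $a=b$. For the second claim, take $(a,b)=\pm(1-\delta,-\delta)$.

(c) Let $z(\theta)$ be extreme, and apply (b). The contribution of $\{\eta=\delta\}$ to $z(\theta)$ is $s(\delta,1-\delta)$ with $0\le s\le\mathbb P(\eta=\delta)$. So $z(\theta)$ lies on the segment between the points of the strict and non-strict threshold classifiers. Being extreme, it is an endpoint. Apply Minkowski's theorem. ∎

The *mass vector* of an instance $x$ is $(\mathbb P(X=x,Y=1),\,\mathbb P(X=x,Y=0))$.

**Lemma 9.** *Let $z_1,\dots,z_r\in R$, let $z\in\mathrm{conv}\{z_1,\dots,z_r\}$, and put $Z=\{0,\omega\}\cup\{z_a,\omega-z_a:a\le r\}$. There is a distribution with mass vectors $m_1,m_2,m_3$, some possibly zero, such that $z\in K$, $m_1,m_3\in Z$, and $\eta$ is monotone along the instances of nonzero mass. In particular, every threshold classifier gives a point of $Z$.*

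*Proof.* The set $Q=\mathrm{conv}\,Z$ is symmetric about $\omega/2$. If $Q$ is the segment $[0,\omega]$, take $m_1=\omega$ and $m_2=m_3=0$.

Otherwise this segment divides the polygon $Q$ into two halves. Let $0=v_0,v_1,\dots,v_s=\omega$ be the vertices, in order, of a half that contains $z$. Both coordinates are minimized over $Q$ at $0$ and maximized at $\omega$, so both are nondecreasing along this chain. Choose $b$ with $z\in\mathrm{conv}\{0,v_b,v_{b+1}\}$, and set
$$m_1=v_b,\qquad m_2=v_{b+1}-v_b,\qquad m_3=\omega-v_{b+1}.$$
These vectors are nonnegative and sum to $\omega$. The nonzero ones are consecutive edges of a convex chain, so their directions, and hence the values of $\eta$, are monotone. The set $K$ contains $0$, $v_b$ and $v_{b+1}$, and therefore $z$. A threshold classifier selects an initial or final segment of the instances, so it gives a point of $Z$. ∎

## Appendix B: Proofs

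### Proof of Theorem 1

The set of all classifiers and the set of threshold classifiers both contain the constants and are closed under complements. Hence replacing $\psi$ by $\psi^\sharp$ changes neither $\mathcal L^*$ nor $\mathcal L^{\rm thr}$.

*3 ⇒ 1.* By Lemma 8(c), $z(\theta)$ is a convex combination of finitely many threshold points $z_a$. Then $\psi(z(\theta))\le\max_a\psi^\sharp(z_a)$, and the right side is the utility of a threshold classifier.

*1 ⇒ 2.* A finite instance space has finitely many threshold classifiers, and the best of them is Bayes.

*2 ⇒ 3.* Let $z\in\mathrm{conv}\{z_1,z_2\}$ and $M=\max_a\psi^\sharp(z_a)$. Take the distribution of Lemma 9, and note that $\psi^\sharp\le M$ on $Z$. A deterministic classifier selects at most one instance or omits at most one. So statement 2 gives
$$\psi^\sharp(z)\le\mathcal L^*=\max_{b\le3}\psi^\sharp(m_b).$$
Since $m_1,m_3\in Z$, it remains to show $\psi^\sharp(m_2)\le M$.

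If some $m_b$ is zero, then $m_2\in Z$. Otherwise, monotonicity of $\eta$ gives $m_2=\alpha m_1+\beta m_3$ with $\alpha,\beta\ge0$. Exchanging $m_1$ and $m_3$ if necessary, assume $\alpha\le\beta$. Then
$$m_2=\frac{\alpha}{1+\beta}\,m_1+\frac{\beta}{1+\beta}\,(\omega-m_1),$$
with both coefficients in $[0,1]$. So $m_2$ is feasible for the two-instance distribution with mass vectors $m_1$ and $\omega-m_1$. Statement 2 for that distribution gives $\psi^\sharp(m_2)\le\psi^\sharp(m_1)\le M$.

*Upper thresholds.* An upper threshold classifier is either almost surely constant or has $\mathrm{TP}>\pi\gamma$. Under (1), its complement is therefore matched by an upper threshold classifier. Conversely, let $z$ have $\mathrm{TP}>\pi\gamma$, and take mass vectors $z$ and $\omega-z$. Upper thresholds give only $0$, $z$ and $\omega$, while $\omega-z$ is feasible. This forces (1).

*Formula (2).* Define the usual quasi-convex envelope
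$$\psi_-(z)=\inf\Big\{\max_a\psi^\sharp(z_a):\ z\in\mathrm{conv}\{z_1,\dots,z_r\},\ z_a\in R,\ r\ge1\Big\}.$$
It is quasi-convex, because representations of two points can be concatenated. Put $\Delta=\sup(\psi^\sharp-\psi_-)$.

By Lemma 8(c), $\psi_-\le\mathcal L^{\rm thr}$ on $K$, so $\mathcal L^*-\mathcal L^{\rm thr}\le\Delta$ for every distribution. Conversely, the distribution of Lemma 9 has
$$\mathcal L^*-\mathcal L^{\rm thr}\ge\psi^\sharp(z)-\max_a\psi^\sharp(z_a).$$
So the left side of (2) equals $\Delta$, even when restricted to three instances.

The quasi-convex function $\psi_-+\Delta/2$ is within $\Delta/2$ of $\psi^\sharp$. If a quasi-convex $\varphi$ is within $d$ of $\psi^\sharp$, then for every representation of $z$,
$$\psi^\sharp(z)\le\max_a\varphi(z_a)+d\le\max_a\psi^\sharp(z_a)+2d.$$
Hence $\Delta\le2d$, which proves (2). ∎

### Proof of Theorem 3

*1 ⇒ 2.* For each $z'\in K$ we have $S(z')=\mathrm{conv}\{0,z',\omega-z',\omega\}\subset K$. So a maximizer of $\psi$ over $K$ that lies in the interior of $K$ is a dominant peak. As there is none, Lemma 8(b) applies to every Bayes classifier.

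*2 ⇒ 3.* The set $\{\eta=\delta\}$ has probability zero.

*3 ⇒ 1.* Suppose $z$ is a dominant peak. In the defining neighborhood, choose $z'$ off the diagonal $[0,\omega]$ with $z$ interior to $S(z')$. If $z$ is on the diagonal, any nearby off-diagonal point works. Otherwise take $z'=z+s(z-\omega/2)$ with small $s>0$.

Let $V\in\{0,1\}$ have mass vector $z'$ at 1 and $\omega-z'$ at 0. Let $X=V+\sigma\xi$, where $\xi$ is an independent standard Gaussian. Then $\eta$ is a strictly monotone function of $X$, so its law has no atoms.

Since $X$ and $Y$ are independent given $V$, we have $K\subset S(z')$. Also $K\supset S(z_\sigma)$, where $z_\sigma=z(1\{X>\frac12\})\to z'$ as $\sigma\to0$. For small $\sigma$, therefore, $z$ is interior to $K$ and maximizes $\psi$ over $K$. By Lemma 8(b), a classifier that attains $z$ is not almost surely a threshold classifier. ∎

### Proof of Lemma 6

We perturb the problem and maximize a penalized objective, in the spirit of penalization arguments for viscosity solutions [15]. The perturbation has redundant parameters, and trading them against each other produces the quadratic term in (5).

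Let $g=\mathcal L^*-\mathcal L^{\rm wt}>0$. By Lemma 8(a) and continuity, $\psi\le\mathcal L^{\rm wt}$ at every extreme point of $K$. Note also that $AD\in K$ for every $A\in K$ and every relabeling $D$.

**Step 1: the perturbation.** For $0<\epsilon<\frac12$, put
$$N=(1-\epsilon)I+\epsilon\,\pi\mathbf 1^\top,\qquad \kappa=\epsilon\min_y\pi_y/k.$$
For $t\in[\epsilon,2\epsilon]^k$, let $T=\mathrm{diag}(t)$. For $u=(u_{ym})_{y\ne m}$ with entries in $[0,\kappa]$, let $U$ be the matrix with these off-diagonal entries and zero row sums. For $A\in K$, define
$$\Phi(A,t,u)=(I-T)NA+T\Pi+U.$$
Its row sums are $\pi$, because $N\pi=\pi$. Its diagonal entries are at least $\epsilon\pi_y-(k-1)\kappa>0$. Its off-diagonal entries are
$$\Phi_{ym}=(1-t_y)(NA)_{ym}+u_{ym}\ge0. \tag{6}$$
Thus $\Phi\in\Omega$. Since $\Phi-A=O(\epsilon)$ uniformly, we may fix $\epsilon$ so that $|\psi(\Phi(A,t,u))-\psi(A)|<g/3$ on the whole domain.

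**Step 2: the penalized maximum.** Let
$$h(t,u)=\sum_y\log\big((t_y-\epsilon)(2\epsilon-t_y)\big)+\sum_{y\ne m}\log u_{ym}\ \in[-\infty,0].$$
For $\lambda>0$, the upper semicontinuous function $\psi\circ\Phi+\lambda h$ attains a finite maximum on the compact domain. Along some sequence $\lambda\to0$, maximizers converge to a point $(A^0,t^0,u^0)$.

This point maximizes $\psi\circ\Phi$. Indeed, since $h\le0$, the value of $\psi\circ\Phi$ at a penalized maximizer is at least $\psi(\Phi(A,t,u))+\lambda h(t,u)$ for every $(A,t,u)$, and the points where $h$ is finite are dense. Write $F^0=\Phi(A^0,t^0,u^0)$. The limit has three properties.

- We have $u^0=0$. Otherwise, setting $u=0$ would increase $\psi\circ\Phi$, by (6) and Assumption 4.
- We have $\psi(A^0)>\mathcal L^*-2g/3>\mathcal L^{\rm wt}$, by the choice of $\epsilon$.
- We have $\psi(F^0D)<\psi(F^0)$ for each relabeling $D\ne I$. Indeed, $F^0D=(I-T^0)NA^0D+T^0\Pi D$. Replacing its last term by $T^0\Pi$ corrects a positive mass of errors and gives $\Phi(A^0D,t^0,0)$. Hence $\psi(F^0D)<\psi(\Phi(A^0D,t^0,0))\le\psi(F^0)$.

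By continuity, we can fix $\lambda>0$ and a penalized maximizer $(A,t,u)$, with $F=\Phi(A,t,u)$, such that all $u_{ym}<\kappa$, $\psi(A)>\mathcal L^{\rm wt}$, and $\psi(FD)<\psi(F)$ for all $D\ne I$.

As $h(t,u)$ is finite, $(t,u)$ is interior to its box. In particular $F$ has positive entries, so it is stable. If $\psi$ is differentiable at $F$, stationarity in $u_{ym}$ gives $G_{yy}-G_{ym}=\lambda/u_{ym}>0$.

**Step 3: feasible directions.** Since $\psi(A)>\mathcal L^{\rm wt}$, the point $A$ is not extreme in $K$. So $A=C(\theta)$, where $\theta$ is the average of two classifiers that differ with positive probability. Where they differ, $\theta$ has at least two positive coordinates. Hence there are $i\ne j$ such that $w=\min(\theta_i,\theta_j)$ has $\mathbb Ew>0$. Put
$$r=\mathbb E[w\eta],\qquad p=(I-T)Nr.$$
Since $r$ is nonnegative and nonzero, both $Nr$ and $p$ are positive vectors.

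Fix $q$ and $l$ as in the lemma. For $\rho\in[0,1]$, the function $\theta+\rho w(e_l-q)$ is a classifier. Its confusion matrix is $A_\rho=A+\rho\,r(e_l-q)^\top\in K$, and
$$\Phi(A_\rho,t,u)=F+\rho\,p(e_l-q)^\top.$$

**Step 4: the quadratic term.** Replace $t_l$ by $t_l+s$, and replace $u_{lm}$ by $u_{lm}+s(NA_\rho)_{lm}$ for every $m\ne l$. By (6) and the fixed row sums, this leaves $\Phi(A_\rho,t,u)$ unchanged.

The entries of $NA_\rho$ lie in $[0,1]$. So there is $s_0>0$, independent of $\rho$, such that the new parameters stay in a fixed compact subset of the interior of the box for $|s|\le s_0$. Let $H_\rho(s)$ be the resulting change in $h$. Then $H_\rho(0)=0$, and $|H_\rho''(s)|\le M$ for some $M>0$, uniformly in $\rho\in[0,1]$ and $|s|\le s_0$. Maximality of $(A,t,u)$ gives
$$\psi\big(F+\rho\,p(e_l-q)^\top\big)+\lambda H_\rho(s)\le\psi(F). \tag{7}$$

Taking $\rho=0$ shows that $H_0\le0$, so $H_0'(0)=0$. Consequently,
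$$H_\rho'(0)=H_\rho'(0)-H_0'(0)=\sum_{m\ne l}\frac{(NA_\rho-NA)_{lm}}{u_{lm}}=-a\rho,\qquad a:=(Nr)_l\sum_{m\ne l}\frac{q_m}{u_{lm}}.$$
Here $a>0$, because $q\ne e_l$. For small $\rho$ we may take $s=-a\rho/M$, and Taylor's theorem gives $H_\rho(s)\ge a^2\rho^2/(2M)$. Substituting in (7) proves (5), with $c$ the least value of $\lambda a^2/(2M)$ over the finitely many pairs $(q,l)$. ∎

### Proof of Theorem 5

*1 ⇒ 2.* Weighted classifiers are deterministic, and a finite instance space has finitely many deterministic classifiers.

*2 ⇒ 3.* Let $q=(e_i+e_j)/2$. For small $\rho$, the matrix $B=A-\rho\,pq^\top$ is positive. Consider the distribution on $k+1$ instances whose joint probabilities with the labels are the columns of $[B,\ \rho p]$. Predicting $m$ at instance $m\le k$, and randomizing according to $q$ at the last instance, gives the confusion matrix $A$.

The deterministic classifiers give the matrices $BD+\rho\,pe_l^\top$, which tend to $AD$ as $\rho\to0$. By stability, those with $D\ne I$ have utility below $\psi(A)$ for small $\rho$. By statement 2, one with $D=I$ has utility at least $\psi(A)$. This is (3).

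*3 ⇒ 1.* If statement 1 fails, then (5) with $q=(e_i+e_j)/2$ contradicts (3).

For the remaining implications, assume that $\psi$ is twice continuously differentiable.

*3 ⇒ 4.* Suppose exactly $i$ and $j$ maximize the score. The terms of (3) with $l\notin\{i,j\}$ have negative first derivative at $\rho=0$. The other two have zero first derivative and directions $\pm\frac12p(e_i-e_j)^\top$. If (4) failed, all terms would be below $\psi(A)$ for small $\rho>0$.

*4 ⇒ 1.* Suppose statement 1 fails, and take $F,p,i,j,G$ from Lemma 6. Let $\mathcal I(p')$ be the set of labels that maximize $p'^\top Ge_l$.

The first-order terms of (5) with $q=e_i$ and $q=e_j$ show that $i,j\in\mathcal I(p)$. For $l\in\mathcal I(p)\setminus\{i\}$, the first-order term with $q=e_i$ vanishes. So the second derivative of $\psi$ at $F$ along $p(e_l-e_i)^\top$ is at most $-2c$. Choose an open ball $O$ of positive vectors around $p$ such that, for all $p'\in O$, we have $\mathcal I(p')\subset\mathcal I(p)$ and these second derivatives remain negative with $p'$ in place of $p$. It suffices to find $p'\in O$ at which exactly two labels, one of them $i$, maximize the score.

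Since $G_{yy}>G_{ym}$ for $m\ne y$, for small $s>0$ we have $\mathcal I(p+se_i)=\{i\}$ and $\mathcal I(p+se_j)=\{j\}$. The same inequalities show that the columns of $G$ are distinct vertices of their convex hull, so no three are collinear. The vectors at which three scores coincide therefore lie in finitely many subspaces of codimension two.

Perturb $p+se_i$ to a point outside these subspaces. Then perturb $p+se_j$ to a point outside the hyperplanes spanned by the first point and each subspace. For small $s$ and small perturbations, the two points keep their unique maximizers, and the segment joining them lies in $O$ and meets none of the subspaces.

Let $p'$ be the first point on this segment with $\mathcal I(p')\ne\{i\}$. By continuity $i\in\mathcal I(p')$, and no three scores coincide. So $\mathcal I(p')=\{i,l\}$ for some $l\in\mathcal I(p)\setminus\{i\}$, and (4) fails at $(F,p')$. ∎

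### Proof of Theorem 7

If the statements fail, some distribution on at most $k+1$ instances has no deterministic Bayes classifier. It has finitely many deterministic classifiers, so their utilities are bounded away from $\mathcal L^*$.

Suppose the statements hold. Then $\mathcal L^{\rm wt}=\mathcal L^*$. For $k=2$ this uses continuity of $\psi$ and the fact that every threshold classifier is a pointwise limit of weighted classifiers.

Fix $\epsilon>0$, and choose $W$ with $\mathcal L(\theta_W)>\mathcal L^*-\epsilon$. For each $l$, subtract $sl$ from every entry of column $l$. As $s\downarrow0$, the resulting classifier converges pointwise to $\theta_W$. For all but countably many $s$, ties have probability zero. After this change and a rescaling, we may assume that $W\in[-1,1]^{k\times k}$ and that the gap $\mu(X)$ between the two largest scores is almost surely positive.

For every classifier $\theta$ and every $\tau>0$, the entrywise $\ell_1$ norm satisfies
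$$\|C(\theta)-C(\theta_W)\|_1\le2\,\mathbb E[1-\theta^\top\theta_W]\le2\,\mathbb P(\mu\le\tau)+\frac2\tau\,\mathrm{reg}_W(\theta).$$
So there is $\zeta>0$ such that $\mathrm{reg}_W(\theta)\le3\zeta$ implies $\mathcal L(\theta)\ge\mathcal L^*-2\epsilon$.

Fix a dyadic $W'\in[-1,1]^{k\times k}$ within $\zeta$ of $W$ entrywise. Then $W'\in\mathcal W_n$ for all large $n$, and $\mathrm{reg}_W\le\mathrm{reg}_{W'}+2\zeta$. Consistency of the base learner gives $\mathcal L(\hat\theta_{W'})\ge\mathcal L^*-2\epsilon$ with probability tending to one.

Finally, condition on $\mathcal S_1$. There are at most $(2n+1)^{k^2}$ candidates. By Hoeffding's inequality and a union bound, $\hat C-C\xrightarrow{p}0$ uniformly over them. Since $\psi$ is continuous at every point of the compact set $\Omega$, also $\psi(\hat C)-\psi(C)\xrightarrow{p}0$ uniformly over them. The selected candidate therefore has utility at least $\mathcal L^*-3\epsilon$ with probability tending to one. ∎
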